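# The relaxed inertial forward-backward-forward algorithm with nonsummable step size increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive relaxed inertial forward-backward-forward algorithm for solvable monotone inclusions with a Lipschitz continuous forward operator in real Hilbert spaces. In one iteration its step size may increase from $\psi_n$ to $\xi_n\psi_n+\tau_n$, and the standard analysis needs these increments to be summable. Let $\Psi_n$ be the step size obtained if every increase is accepted, let $\kappa=\limsup(\log\Psi_n)^2/\log n$, and let $\eta$ be the safety factor of the step size rule. Under a known condition on inertia and relaxation, and for summable or nonincreasing $\{\tau_n\}$, we prove weak convergence when $\kappa<\beta\log(1/\eta)$, where $\beta\in(0,1]$ is explicit and independent of the problem. When $\kappa>\log(1/\eta)$, convergence fails for some problem in $\ell^2$. In particular, $\xi_n=1+(n+1)^{-b}$ and $\tau_n=(n+1)^{-a}$ guarantee convergence exactly when $b>1$ and $a\ge1$. This covers the harmonic increments that Tan and Qin used for compressed sensing.

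**Keywords:** Monotone inclusion, forward-backward-forward method, adaptive step size, inertia, weak convergence.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. This paper concerns the monotone inclusion problem

$$\text{find }x^*\in\mathcal H\text{ such that }0\in(A+B)x^*. \tag{1.1}$$

It contains variational inequalities, convex-concave saddle point problems and the following model.

**Example 1.1** A sparse signal can be estimated from measurements $\mathbf y\approx\mathbf C\mathbf x$ by minimizing $\frac12\|\mathbf C\mathbf x-\mathbf y\|^2$ over a closed $\ell^1$-ball. This is (1.1) with $A\mathbf x=\mathbf C^{\top}(\mathbf C\mathbf x-\mathbf y)$ and with $B$ the normal cone of the ball.

Tseng's forward-backward-forward (FBF) algorithm [1] solves (1.1) with one resolvent and two evaluations of $A$ per iteration. Tan and Qin [2] studied its relaxed inertial form

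$$\begin{cases}d_n=t_n+\gamma(t_n-t_{n-1}),\\ g_n=(I+\psi_nB)^{-1}(I-\psi_nA)d_n,\\ t_{n+1}=(1-\sigma)d_n+\sigma\big(g_n-\psi_n(Ag_n-Ad_n)\big),\end{cases} \tag{1.2}$$

with the step size rule

$$\psi_{n+1}=\min\left\{\frac{\eta\|d_n-g_n\|}{\|Ad_n-Ag_n\|},\ \xi_n\psi_n+\tau_n\right\}. \tag{1.3}$$

The quotient is read as $+\infty$ when $Ad_n=Ag_n$. The rule needs neither a Lipschitz constant nor a line search.

Gibali and Thong [3] and Boţ, Sedlmayer and Vuong [4] used (1.3) with $\xi_n=1$ and $\tau_n=0$, so that a reduced step size never recovers. Summable increments were used by Liu and Yang [5] for variational inequalities and by Thong et al. [6] for (1.1). The weak convergence theorem [2, Theorem 3.4] lists no condition on $\xi_n$ and $\tau_n$. Its proof, however, uses the existence of $\lim\psi_n$, for which the standard hypothesis is

$$\sum_{n}(\xi_n-1)<\infty,\qquad\sum_n\tau_n<\infty. \tag{1.4}$$

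Under (1.4), only finitely many steps are too long for the usual descent inequality. The experiments in [2] take $\tau_n=1/(n+1)$, which this argument does not cover.

Some other methods without line search let the step size grow geometrically. Examples are Malitsky's golden ratio algorithm [7] and the adaptive forward-reflected-backward method of Ou, Themelis and Latafat [8], both analyzed in finite dimensions with $B$ a subdifferential. In those methods, the local Lipschitz estimate that controls a step is known before the step is taken. In (1.2) it is known only afterwards, and an overlong step is not undone.

We ask how far (1.4) can be weakened without changing the algorithm. Put

$$\Psi_1=\psi_1,\qquad\Psi_{n+1}=\xi_n\Psi_n+\tau_n,\qquad\kappa=\limsup_{n\to\infty}\frac{(\log\Psi_n)^2}{\log n}. \tag{1.5}$$

Condition (1.4) says that $\{\Psi_n\}$ is bounded. We show that the critical growth has the form $\exp(c\sqrt{\log n})$. For parameters satisfying (3.1) below, which include those allowed in [2, Theorem 3.4], the results are as follows.

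- If $\kappa<\beta\log(1/\eta)$ and $\{\tau_n\}$ satisfies a mild regularity condition, then $\{t_n\}$ converges weakly to a solution whenever one exists (Theorem 3.5). The constant $\beta>0$ depends only on $\eta,\gamma,\sigma$.
- If $\kappa>\log(1/\eta)$, this conclusion fails for some problem in $\ell^2$ (Theorem 3.9).
- If $A+B$ is strongly monotone, then $R$-linear convergence holds as soon as $\Psi_n=O(n^s)$ for some $s<1$ (Theorem 3.6).

For $\gamma=0$ and $\sigma=1$ we have $\beta\ge(1-\eta)^2/(1+\eta^2)$, so the two bounds on $\kappa$ agree asymptotically as $\eta\to0$. We do not determine the exact critical value of $\kappa$.

Section 2 collects standard facts. Section 3 proves the three theorems. Section 4 applies them to concrete increments and to Example 1.1, and Section 5 concludes.

## 2 Preliminaries

We write $\operatorname{gra}T$ for the graph of an operator $T$, and $x_+=\max\{x,0\}$ for real $x$. An operator $T$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ for all $(x,x^*),(y,y^*)\in\operatorname{gra}T$. It is *maximal monotone* if, in addition, it has no proper monotone extension. It is *strongly monotone* if $T-cI$ is monotone for some $c>0$.

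Comparison with an integral gives, for $Y\ge0$ and $c>0$,

$$\frac{Y^2}{2c}\le\sum_{k\ge0}(Y-kc)_+\le\frac{Y^2}{2c}+Y. \tag{2.1}$$

**Lemma 2.1** [9] *The resolvents of a maximal monotone operator are everywhere defined and nonexpansive, and its graph is sequentially closed in the weak-strong topology. If $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous and $B$ is maximal monotone, then $A+B$ is maximal monotone.*

The next fact is classical in the theory of the proximal point algorithm; see [10].

**Lemma 2.2** *Let $T$ be maximal monotone, $(y,y^*)\in\operatorname{gra}T$ and $c>0$. Put $\tilde y=(I+cT)^{-1}y$ and $\tilde y^*=(y-\tilde y)/c$. Then $\tilde y^*\in T\tilde y$ and $\|\tilde y^*\|\le\|y^*\|$.*

**Proof** The inclusion is the definition of the resolvent. Monotonicity gives $\langle y^*-\tilde y^*,\tilde y^*\rangle\ge0$, which implies the inequality. ∎

**Lemma 2.3** [11] *Let $\Omega\subset\mathcal H$ be nonempty. Suppose that $\|t_n-p\|$ converges for each $p\in\Omega$ and that all weak sequential cluster points of $\{t_n\}$ belong to $\Omega$. Then $\{t_n\}$ has a weak limit in $\Omega$.*

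## 3 Main results

### 3.1 Weak and linear convergence of Algorithm 3.1

Write $T=A+B$ and $\Omega=T^{-1}(0)$. We use the following conditions.

(C1) $\Omega\neq\emptyset$.

(C2) $A$ is monotone and $L$-Lipschitz continuous, and $B$ is maximal monotone.

(C3) $\eta\in(0,1)$, $\gamma\in[0,1)$, and

$$0<\sigma<\frac{2(1-\gamma)^2}{(1+\eta^2)(1-\gamma+2\gamma^2)}. \tag{3.1}$$

(C4) For every $s\in(0,1)$, $\ \limsup_{n\to\infty}\sum_{n-n^s\le j\le n}\tau_j<\infty$.

**Remark 3.1** (i) The range (3.1) is the one obtained by Maulén, Roldán and Vega [12] for step sizes with $\psi_nL\le\eta$. It implies $\sigma<2$, and it can be written as

$$\Big(\frac{2}{\sigma(1+\eta^2)}-1\Big)(1-\gamma)^2>\gamma(1+\gamma).$$

It contains the range [2, (3.1)], because for $\sigma\le1$

$$\frac{\sigma(1-\eta^2)}{2-\sigma+\sigma\eta}\le1-\eta\le\frac{1-\eta^2}{1+\eta^2}\le\frac2{\sigma(1+\eta^2)}-1.$$

(ii) For $\xi_n\ge1$ and $\tau_n\ge0$, definition (1.5) gives

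$$\max\Big\{\psi_1\prod_{j\le n}\xi_j,\ \sum_{j\le n}\tau_j\Big\}\le\Psi_{n+1}\le\Big(\psi_1+\sum_{j\le n}\tau_j\Big)\prod_{j\le n}\xi_j. \tag{3.2}$$

Thus (1.4) implies both $\kappa=0$ and (C4). Condition (C4) also holds if $\{\tau_n\}$ is nonincreasing and $\kappa<\infty$, since then $n\tau_n\le\Psi_{n+1}=n^{o(1)}$.

> **Algorithm 3.1** (Tan and Qin [2])
>
> **Initialization:** Fix $\eta,\gamma,\sigma$ as in (C3), $\psi_1>0$, sequences $\xi_n\ge1$ and $\tau_n\ge0$, and points $t_0,t_1\in\mathcal H$.
>
> **Iterative steps:** For $n=1,2,\dots$, obtain $d_n,g_n,t_{n+1}$ from (1.2) and $\psi_{n+1}$ from (1.3).

If $g_n=d_n$, then $g_n\in\Omega$ and one may stop. For the analysis we let the iteration continue.

Set

$$e_n=d_n-g_n,\qquad a_n=\psi_n(Ad_n-Ag_n),\qquad w_n=e_n-a_n,\qquad\theta_n=\|a_n\|/\|e_n\|,$$

with $\theta_n=0$ if $e_n=0$. Then $w_n\in\psi_nTg_n$ and $t_{n+1}=d_n-\sigma w_n$. This reading of an FBF step as an inexact proximal step is due to Solodov and Svaiter [13]. Since $\langle a_n,e_n\rangle\ge0$,

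$$2\langle w_n,e_n\rangle=\|w_n\|^2+(1-\theta_n^2)\|e_n\|^2,\qquad(1-\theta_n)\|e_n\|\le\|w_n\|\le\sqrt{1+\theta_n^2}\,\|e_n\|. \tag{3.3}$$

Next, put

$$\lambda=\frac\sigma{1-\gamma},\qquad\zeta=\frac{\sigma\gamma^2}{(1-\gamma)^2},\qquad z_n=\frac{t_n-\gamma t_{n-1}}{1-\gamma},\qquad m_n=\frac{t_{n-1}-t_n}{\lambda}.$$

In these variables the iteration reads

$$z_{n+1}=z_n-\lambda w_n,\qquad m_{n+1}=\gamma m_n+(1-\gamma)w_n,\qquad d_n=z_n+\zeta m_n, \tag{3.4}$$

and (3.1) becomes $\lambda+2\zeta<2/(1+\eta^2)$. Define

$$\nu(\varepsilon)=\frac{2-\varepsilon}{1+\eta^2}-\lambda-(2+\varepsilon)\zeta,\qquad h(\varepsilon)=\frac{1+\zeta}{\varepsilon}-\lambda,$$

$$\beta=\sup\Big\{\frac{\nu(\varepsilon)}{h(\varepsilon)}:\ 0<\varepsilon<1-\eta^2,\ \nu(\varepsilon)>0\Big\}. \tag{3.5}$$

By (C3), $\nu(\varepsilon)>0$ for small $\varepsilon$. Also $\nu(\varepsilon)\le2-\varepsilon-\lambda\le h(\varepsilon)$. Hence $0<\beta\le1$. If $\gamma=0$ and $\sigma=1$, the choice $\varepsilon=1-\eta$ gives $\beta\ge(1-\eta)^2/(1+\eta^2)$.

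Fix $\alpha\in(0,\beta)$. Choose $\varepsilon$ as in (3.5) with $\nu(\varepsilon)>\alpha h(\varepsilon)$, and write $h=h(\varepsilon)$. Then choose $\bar\eta\in(\eta,1)$ and $\delta>0$ such that

$$\varepsilon\le1-\bar\eta^2,\qquad\frac{2-\varepsilon}{1+\bar\eta^2}-\lambda-(2+\varepsilon)\zeta\ge\alpha h+2\delta. \tag{3.6}$$

With $\mu=(1+\varepsilon)\zeta+\delta$, let

$$E_n(y)=\frac1\lambda\|z_n-y\|^2+\frac\mu{1-\gamma}\|m_n\|^2,\qquad D_n=\|w_n\|^2+\|m_n\|^2,\qquad\mathcal J=\{n:\theta_n>\bar\eta\}.$$

The set $\mathcal J$ consists of the overlong steps. Below, $C$ denotes positive constants that do not depend on $n$, $k$ or $y$. The definitions, (3.4) and the triangle inequality in $\mathcal H\times\mathcal H$ give

$$\|t_n-y\|^2+\|d_n-y\|^2\le CE_n(y),\qquad\sqrt{E_{n+1}(y)}\le\sqrt{E_n(y)}+C\|w_n\|. \tag{3.7}$$

We first record the properties of the step sizes. Let $\underline\psi=\min\{\psi_1,\eta/L\}$ and $\rho_n=\max\{1,\psi_{n+1}/\psi_n\}$.

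**Lemma 3.2** *Assume (C2) and (C3). Then $\underline\psi\le\psi_n\le\Psi_n$ and $\log\rho_n\le\log\xi_n+\tau_n/\underline\psi$. If $\theta_n>0$, then $\psi_{n+1}\le\eta\psi_n/\theta_n$. Moreover, $\#(\mathcal J\cap[1,n])\le C\Psi_{n+1}$.*

**Proof** All but the last assertion follow directly from (1.3). Each index in $\mathcal J$ lowers $\log\psi_j$ by at least $\log(\bar\eta/\eta)$. Hence, by (3.2),

$$\#(\mathcal J\cap[1,n])\log\frac{\bar\eta}\eta\le\log\frac{\psi_1}{\underline\psi}+\sum_{j\le n}\log\rho_j\le\log\frac{\Psi_{n+1}}{\underline\psi}+\frac{\Psi_{n+1}}{\underline\psi}.\qquad∎$$

The next lemma compares one iteration with an exact proximal step taken from an arbitrary point of $\operatorname{gra}T$. It does not use (1.3), so it holds for any positive step sizes.

**Lemma 3.3** *Assume (C2) and (C3), and let $\theta_n\le\bar\eta$. Let $(y,y^*)\in\operatorname{gra}T$ and $\tilde y=(I+\lambda\psi_nT)^{-1}y$. Then*

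$$E_{n+1}(\tilde y)\le E_n(y)+h\psi_n^2\|y^*\|^2-\alpha h\|w_n\|^2-\delta D_n. \tag{3.8}$$

*In particular, $E_{n+1}(p)\le E_n(p)-\delta D_n$ for every $p\in\Omega$.*

**Proof** Let $b=(y-\tilde y)/\lambda$. By Lemma 2.2, $b\in\psi_nT\tilde y$ and $\|b\|\le\psi_n\|y^*\|$. Monotonicity gives $\langle w_n-b,g_n-\tilde y\rangle\ge0$. From (3.4),

$$z_{n+1}-g_n=e_n-\zeta m_n-\lambda w_n. \tag{3.9}$$

Therefore

$$\begin{aligned}\frac{\|z_{n+1}-\tilde y\|^2-\|z_n-y\|^2}{\lambda}&=-2\langle w_n-b,z_{n+1}-\tilde y\rangle-\lambda\|w_n-b\|^2\\&\le-2\langle w_n-b,e_n-\zeta m_n\rangle+\lambda\|w_n\|^2-\lambda\|b\|^2\\&\le-2\langle w_n,e_n\rangle+\varepsilon\|e_n\|^2+(\lambda+\zeta)\|w_n\|^2+(1+\varepsilon)\zeta\|m_n\|^2+h\|b\|^2.\end{aligned}$$

The last step applies Young's inequality to $\langle w_n,m_n\rangle$, $\langle b,e_n\rangle$ and $\langle b,m_n\rangle$. By (3.3) and (3.6),

$$2\langle w_n,e_n\rangle-\varepsilon\|e_n\|^2\ge\|w_n\|^2+(1-\bar\eta^2-\varepsilon)\|e_n\|^2\ge\frac{2-\varepsilon}{1+\bar\eta^2}\|w_n\|^2.$$

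Convexity of the squared norm gives

$$\frac\mu{1-\gamma}\big(\|m_{n+1}\|^2-\|m_n\|^2\big)\le\mu\big(\|w_n\|^2-\|m_n\|^2\big).$$

Combining these estimates with (3.6) proves (3.8). The last assertion is the case $(y,y^*)=(p,0)$. ∎

The distance to a solution is too coarse to control the overlong steps. We use instead

$$K_n(k)=\inf\big\{E_n(y)+kh\psi_n^2\|y^*\|^2:\ (y,y^*)\in\operatorname{gra}T\big\},\qquad k\ge1.$$

This is a nonlinear analogue of Peetre's $K$-functional from interpolation theory [14]. It is nondecreasing in $k$, and $K_n(k)\le E_n(p)$ for $p\in\Omega$. Fix $\hat\eta\in[\bar\eta,1)$ and put

$$\Gamma_n=\begin{cases}1,&\theta_n\le\hat\eta,\\(1+\theta_n)(2+L\psi_n),&\theta_n>\hat\eta.\end{cases}$$

**Lemma 3.4** *Assume (C2) and (C3). There are an integer $k_0\ge1$ and a constant $C_0\ge1$ such that, for all $n\ge1$ and $k\ge k_0$,*

$$\|e_n\|^2+\|w_n\|^2\le C_0\Gamma_n^2K_n(k) \tag{3.10}$$

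*and*

$$\Big(1+\frac\alpha k\Big)K_{n+1}(k)\le\begin{cases}\rho_n^2K_n(k+1),&n\notin\mathcal J,\\C_0\Gamma_n^2\rho_n^2K_n(k+1),&n\in\mathcal J.\end{cases} \tag{3.11}$$

**Proof** Let $n\notin\mathcal J$. Given $(y,y^*)\in\operatorname{gra}T$, test $K_{n+1}(k)$ with the pair $(\tilde y,\tilde y^*)$ of Lemma 2.2 for $c=\lambda\psi_n$. Using (3.8) and taking the infimum over $(y,y^*)$, we get

$$\rho_n^{-2}K_{n+1}(k)\le K_n(k+1)-\alpha h\|w_n\|^2-\delta D_n.$$

We may also test with $(g_n,w_n/\psi_n)$. By (3.3), (3.4) and (3.9), $E_{n+1}(g_n)\le C_1D_n$ for a constant $C_1$. Hence

$$\rho_n^{-2}K_{n+1}(k)\le C_1D_n+kh\|w_n\|^2.$$

Add $\alpha/k$ times this inequality to the previous one. The terms $\alpha h\|w_n\|^2$ cancel, and the first case of (3.11) follows for $k\ge\alpha C_1/\delta$.

Now let $n$ be arbitrary and $(y,y^*)\in\operatorname{gra}T$. Put $b=\psi_ny^*$ and $\Lambda=\|d_n-y\|+\|b\|$. Since $y=(I+\psi_nB)^{-1}(y-\psi_nAy+b)$, nonexpansiveness gives

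$$\|g_n-y\|\le(1+L\psi_n)\|d_n-y\|+\|b\|.$$

So $\|e_n\|\le(2+L\psi_n)\Lambda$ and $\|w_n\|\le(1+\theta_n)(2+L\psi_n)\Lambda$.

If $\theta_n\le\hat\eta$, there is a better bound. From $\langle w_n-b,g_n-y\rangle\ge0$ and (3.3),

$$\tfrac12\|w_n\|^2\le\langle w_n,e_n\rangle\le\langle w_n-b,d_n-y\rangle+\langle b,e_n\rangle\le\frac{\Lambda\|w_n\|}{1-\hat\eta}+\Lambda^2.$$

This gives $\|w_n\|\le C\Lambda$, and then $\|e_n\|\le C\Lambda$ by (3.3).

In both cases $\|e_n\|+\|w_n\|\le C\Gamma_n\Lambda$. Together with (3.7), this yields

$$\|e_n\|^2+\|w_n\|^2+E_{n+1}(y)\le C\Gamma_n^2\big(E_n(y)+h\psi_n^2\|y^*\|^2\big).$$

Taking the infimum gives (3.10). Testing $K_{n+1}(k)$ with $(y,y^*)$ and then taking the infimum gives the second case of (3.11). ∎

**Theorem 3.5 (Weak convergence)** *Assume (C1)–(C4) and*

$$\kappa<\beta\log(1/\eta),$$

*where $\kappa$ and $\beta$ are given by (1.5) and (3.5). Then every sequence $\{t_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Omega$. Moreover, $\operatorname{dist}^2(0,Tg_n)=O(n^{-r})$ for every $r<\beta-\kappa/\log(1/\eta)$.*

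**Proof** Let $0<r<\beta-\kappa/\log(1/\eta)$ and $p\in\Omega$. Choose $\alpha$ close to $\beta$, and then $\hat\eta$ and $s\in(0,1)$ close to $1$, so that

$$r<s\alpha-\kappa/c,\qquad\text{where }c=\log(\hat\eta/\eta). \tag{3.12}$$

*Step 1: the total effect of the overlong steps in a window.* For large $n$, let $N=\lfloor n^s\rfloor$ and $W=\{n-N,\dots,n\}$. For $n-N\le j\le n+1$ define

$$x_j=\log\frac{\psi_j}{\underline\psi}+\sum_{i=j}^n\log\rho_i.$$

By Lemma 3.2, these numbers are nonnegative and nonincreasing, and $x_j-x_{j+1}\ge\log(\theta_j/\eta)$ for $j\in W\cap\mathcal J$. Since $\Psi_{n-N}\prod_{i\in W}\xi_i\le\Psi_{n+1}$, Condition (C4) gives

$$x_{n-N}\le X:=\log\Psi_{n+1}+C.$$

It follows that

$$\sum_{j\in W}\log\rho_j\le X,\qquad\sum_{j\in W\cap\mathcal J}\log\frac{\theta_j}\eta\le X,\qquad\#(W\cap\mathcal J)\le CX.$$

At each $j\in W$ with $\theta_j>\hat\eta$, the sequence $x_j$ drops by at least $c$. By (2.1), the sum of $x_j$ over these indices is at most $X^2/(2c)+X$. For these indices we also have $1+\theta_j\le2\theta_j/\eta$ and $2+L\psi_j\le3\exp(x_j)$. Consequently,

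$$\prod_{j\in W}\rho_j^2\prod_{j\in W\cap\mathcal J}C_0\Gamma_j^2\le\exp\big(X^2/c+CX\big)\le n^{\kappa/c+o(1)}. \tag{3.13}$$

*Step 2: a bound on the residual.* Apply (3.11) at $j=n-N,\dots,n-1$ with $k=k_0+n-1-j$. Since $\alpha\le1$, the factors on the left satisfy

$$\prod_{k=k_0}^{k_0+N-1}\Big(1+\frac\alpha k\Big)\ge\prod_{k=k_0}^{k_0+N-1}\Big(1+\frac1k\Big)^\alpha\ge\Big(\frac N{k_0}\Big)^\alpha.$$

Combining this with (3.10), (3.12) and (3.13), we obtain for all large $n$

$$\|e_n\|^2+\|w_n\|^2\le n^{\kappa/c-s\alpha+o(1)}K_{n-N}(k_0+N)\le n^{-r}\max_{j\le n}E_j(p). \tag{3.14}$$

*Step 3: boundedness.* By Lemma 3.2, $\#(\mathcal J\cap[1,n])\le n^{o(1)}$. Summing over dyadic intervals shows that

$$\sum_{n\in\mathcal J}n^{-r/2}<\infty. \tag{3.15}$$

Let $R_n=\sqrt{E_n(p)}$ and $M_n=\max_{j\le n}R_j$. For $n\notin\mathcal J$, Lemma 3.3 gives $R_{n+1}\le R_n$. For large $n\in\mathcal J$, (3.7) and (3.14) give

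$$R_{n+1}\le R_n+Cn^{-r/2}M_n.$$

Thus $M_{n+1}=M_n$ outside $\mathcal J$, and $M_{n+1}\le(1+Cn^{-r/2})M_n$ for large $n\in\mathcal J$. By (3.15), $\{M_n\}$ is bounded. It follows that $\sum_n(R_{n+1}-R_n)_+<\infty$, so $\{R_n\}$ converges.

*Step 4: convergence.* Now (3.14) gives $\|e_n\|^2+\|w_n\|^2=O(n^{-r})$. Since $w_n/\psi_n\in Tg_n$ and $\psi_n\ge\underline\psi$, the residual estimate follows.

By (3.4), $m_n\to0$. Hence $t_n-z_n\to0$ and $t_n-g_n\to0$. In particular, $\|t_n-p\|$ converges for every $p\in\Omega$. A weak sequential cluster point of $\{t_n\}$ is also one of $\{g_n\}$, and so belongs to $\Omega$ by Lemma 2.1. Lemma 2.3 completes the proof. ∎

Strong monotonicity permits much larger increments.

**Theorem 3.6 (Linear convergence)** *Assume (C1)–(C3). Suppose that $A+B$ is strongly monotone and that $\Psi_n=O(n^s)$ for some $s\in(0,1)$. Then $\{t_n\}$ converges $R$-linearly to the unique solution $p$.*

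**Proof** Strong monotonicity and $\psi_n\ge\underline\psi$ give $\|g_n-p\|\le C\|w_n\|$. For $n\notin\mathcal J$, (3.3) and (3.4) then imply $E_n(p)\le CD_n$. By Lemma 3.3, there is $q\in(0,1)$ with $E_{n+1}(p)\le qE_n(p)$ for all such $n$.

For $n\in\mathcal J$, (3.7), (3.10) and $\theta_n\le L\psi_n$ give $E_{n+1}(p)\le C(2+L\Psi_n)^4E_n(p)$. By Lemma 3.2, only $O(n^s)$ of the first $n$ indices belong to $\mathcal J$. Therefore

$$E_{n+1}(p)\le q^n\exp\big(O(n^s\log n)\big)E_1(p),$$

and the claim follows from (3.7). ∎

### 3.2 Failure of convergence for larger increments

Throughout this subsection we fix $\eta,\gamma,\sigma$ satisfying (C3), and $\psi_1,\{\xi_n\},\{\tau_n\}$ with $\kappa>\log(1/\eta)$. In particular, $\Psi_n\to\infty$.

We use a gliding hump construction. Our problems are orthogonal sums of blocks, which interact only through the common step size. Every forward operator is $1$-Lipschitz, so $\min\{\psi_1,\eta\}\le\psi_n\le\Psi_n$. One block has a slowly decaying residual, which hides an unstable coordinate from (1.3) until the step size is large.

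The *base block* is the complex space $\ell^2$, regarded as a real Hilbert space, with

$$A=0,\qquad B(x_l)_{l\ge1}=(\mathrm i\,2^{-l}x_l)_{l\ge1},\qquad t_0=t_1=(1/l)_{l\ge1}.$$

Put $Q_n=\sqrt n\,(2+\Psi_n)$.

**Lemma 3.7** *There is $c_0>0$ such that, for any step sizes with $\min\{\psi_1,\eta\}\le\psi_j\le\Psi_j$, iteration (1.2) in the base block satisfies*

$$\|e_n\|\ge\frac{c_0}{Q_n\log Q_n}\qquad\text{for all }n\ge1.$$

**Proof** Consider the coordinate with frequency $\omega=2^{-l}$, rescaled so that $t_0=t_1=1$. There $z_1=1$, $m_1=0$, $w_j=e_j=\mathrm i\omega\psi_jg_j$ and $|g_j|\le|d_j|$. Lemma 3.3 and (3.7) give $|d_j|\le C$, with $C$ independent of $\omega$ and of the step sizes. Hence $|w_j|,|m_j|\le C\omega\Psi_n$ for $j\le n$.

Since $\langle w_j,g_j\rangle=0$ and $z_j-g_j=w_j-\zeta m_j$,

$$|z_{j+1}|^2\ge|z_j|^2-2\lambda\langle w_j,z_j-g_j\rangle\ge|z_j|^2-C\omega^2\Psi_n^2.$$

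So there is $c_1\in(0,1)$ such that $\omega Q_n\le c_1$ implies $|g_n|\ge1/2$, and thus $|e_n|\ge\omega\psi_n/2$. Choose $l$ with $c_1/(2Q_n)<2^{-l}\le c_1/Q_n$. Undoing the rescaling divides the bound by $l\le C\log Q_n$. ∎

In any sum containing the base block we therefore have $e_n\ne0$. At such points the right side of (1.3) is a continuous function of $\|e_n\|$, $\|Ad_n-Ag_n\|$ and $\psi_n$. By induction, any fixed finite number of iterates and step sizes depend continuously on the starting points. They also change arbitrarily little under the following two operations.

(P1) Adjoin a block with sufficiently small starting points, whose forward operator vanishes at $0$ and whose backward operator is bounded, linear and monotone. The required smallness does not depend on the block. Indeed, on a fixed horizon all its iterates are bounded by a fixed multiple of the norm of its starting points.

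(P2) In a scalar block with $B=0$, make a sufficiently small uniform change of $A$, and replace $B$ by a sufficiently small positive multiple of the identity.

A *cell* is a block on $\mathbb R$, with given starting points, in which $A$ is nondecreasing, $1$-Lipschitz and zero near $0$, and $B=\epsilon I$ with $0<\epsilon\le1$. A *system* is the sum of the base block and finitely many cells. Its only solution is $0$.

**Lemma 3.8** *Suppose that the iterates of a system converge weakly to $0$, and let $M>0$. Then one can adjoin a cell, with arbitrarily small starting points, so that some iterate of the enlarged system has norm greater than $M$.*

**Proof** Choose $\chi\in(0,1)$ and a real number $\kappa'$ such that, with $q=\eta/(1+\chi)$,

$$\log(1/q)<\kappa'<\kappa.$$

Put $P_0=3+2/(\sigma\chi)$.

*Step 1: the old cells stop influencing the step size.* In an old cell, if $E_n(0)$ is below a suitable positive threshold, then (3.7) shows that $A$ vanishes on $[-|d_n|,|d_n|]$. Then $|g_n|\le|d_n|$ and $Ad_n=Ag_n=0$. Lemma 3.3, applied to that cell, shows that its energy stays below the threshold, whatever the later step sizes are. We call the old cells *quiet* when all their energies are strictly below these thresholds.

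By hypothesis, the old cells are eventually quiet. From then on, $\psi_{n+1}=\xi_n\psi_n+\tau_n$. Under this recursion $\psi_n/\Psi_n$ is nondecreasing, so $\psi_n\to\infty$. Fix $N\ge2$ at which the old cells are quiet and $\psi_N>P_0$.

From now on, $t_n,d_n,g_n$ and $A$ refer to a new scalar block with $B=0$. We will always have $Ax=x$ for $x\ge0$. Suppose that

$$\psi_n\ge P_0,\qquad0<t_n\le2d_n,\qquad Ag_n\le-\chi d_n. \tag{3.16}$$

Then $g_n=-(\psi_n-1)d_n$ and $t_{n+1}=d_n+\sigma\psi_n|Ag_n|\ge t_n$. Hence

$$d_{n+1}\ge t_{n+1}\ge\sigma\psi_n|Ag_n|\ge\sigma\chi\psi_nd_n\ge2d_n. \tag{3.17}$$

If also $\psi_{n+1}\ge P_0$, then $\sigma\chi(P_0-1)\ge2$ gives

$$|g_{n+1}|\ge2|g_n|,\qquad\chi d_{n+1}\ge|Ag_n|. \tag{3.18}$$

*Step 2: hidden growth.* First take $Ax=x$ on all of $\mathbb R$. Then $t_{n+1}=(1-\sigma\psi_n+\sigma\psi_n^2)d_n$, and the multiplier is positive because $\sigma<2$. Solving backwards with the step sizes of the old system, we find starting points $(x_0,x_1)$ that give $t_N=d_N=1$. If $\gamma>0$, one starts this backward recursion from $t_{N-1}=t_N=1$. If $\gamma=0$, only $t_N=1$ is needed.

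Adjoin this block with starting points $u(x_0,x_1)$, where $0<u\le u_0$. By (P1) and linearity, for all sufficiently small $u_0$ the following hold:

- at time $N$ the old cells are quiet and $\psi_N>P_0$;
- $t_N,d_N\in[3u/4,3u/2]$;
- $|d_n|,|g_n|\le Cu$ for $n<N$.

Take a large $n_*$ with $(\log\Psi_{n_*})^2\ge\kappa'\log n_*$, and put

$$r_*=\frac{\eta c_0}{\Psi_{n_*}^2Q_{n_*}\log Q_{n_*}}.$$

Consider the auxiliary run that uses (1.3) for $n<N$ and $\psi_{n+1}=\xi_n\psi_n+\tau_n$ for $N\le n<n_*$. By induction, (3.16) and (3.17) hold for $N\le n<n_*$. The number $d_{n_*}$ is continuous in $u$ and tends to $0$ as $u\to0$. At $u=u_0$ it is at least $3u_0/4$, which exceeds $r_*$ when $n_*$ is large. So we can fix $u$ with $d_{n_*}=r_*$.

For $N\le n<n_*$, only the new block contributes to the denominator in (1.3), and its contribution is $\psi_nd_n\le\Psi_{n_*}r_*$. By Lemma 3.7, the quotient in (1.3) is at least $\Psi_{n_*}\ge\xi_n\psi_n+\tau_n$. The auxiliary run is therefore the true run, and

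$$P:=\psi_{n_*}\ge P_0\Psi_{n_*}/\Psi_N. \tag{3.19}$$

By (3.18), $|g_{n_*-1}|\ge2^{n_*-1-N}u$. Thus, for large $n_*$, all points at which $A$ has been evaluated before time $n_*$ lie in $[g_{n_*-1},\infty)$. We may redefine $A$ to the left of $g_{n_*-1}$ without changing the run so far.

*Step 3: a sequence of overlong steps.* Let $k_*$ be the number of integers $k\ge0$ with $Pq^k\ge P_0$. Successively for $n=n_*,\dots,n_*+k_*-1$, prescribe

$$Ag_n=-\chi d_n.$$

The denominator in (1.3) is then $(1+\chi)d_n$, and the numerator is at least $\eta\psi_nd_n$. So $\psi_{n+1}\ge q\psi_n$. By induction, $\psi_{n_*+k}\ge Pq^k$, and (3.16) holds at all these indices.

By (3.18), each new point $g_n$ is at least twice as far to the left as the previous one, and the prescribed values are nonincreasing in $n$. The slope between $g_n$ and $g_{n-1}$ is therefore nonnegative and at most

$$\frac{\chi d_n}{|g_n|/2}=\frac{2\chi}{\psi_n-1}\le1.$$

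Interpolate linearly, and extend by a constant beyond the last point. This gives a nondecreasing $1$-Lipschitz function $A$ that produces the prescribed run.

Since $\sigma\chi\ge1/P_0$, (3.17), (3.19) and (2.1) give

$$\begin{aligned}\log t_{n_*+k_*}&\ge\log r_*+\sum_{k<k_*}\log\frac{Pq^k}{P_0}\ \ge\ \log r_*+\frac{\big(\log(\Psi_{n_*}/\Psi_N)\big)^2}{2\log(1/q)}\\&\ge\frac12\Big(\frac1{\log(1/q)}-\frac1{\kappa'}\Big)(\log\Psi_{n_*})^2-O(\log\Psi_{n_*}).\end{aligned}$$

Here we used $\log r_*=-\frac12\log n_*-O(\log\Psi_{n_*})$, which holds by the choice of $n_*$. Hence $t_{n_*+k_*}>M$ when $n_*$ is large enough.

Finally, replace $A$ by $x\mapsto A\big(\operatorname{sign}(x)(|x|-\epsilon)_+\big)$ and $B=0$ by $\epsilon I$. The block becomes a cell. By (P2), the strict inequality persists for small $\epsilon>0$. ∎

**Theorem 3.9 (Failure of convergence)** *Assume (C3), and let $\psi_1>0$, $\xi_n\ge1$ and $\tau_n\ge0$ satisfy*

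$$\kappa>\log(1/\eta).$$

*Then on $\mathcal H=\ell^2$ there are a monotone $1$-Lipschitz operator $A$, a bounded linear monotone operator $B$ and starting points $t_0,t_1$ such that $\Omega=\{0\}$, $g_n\ne d_n$ for all $n$, and the sequence $\{t_n\}$ of Algorithm 3.1 does not converge weakly to $0$.*

**Proof** Every system acts on a separable infinite-dimensional real Hilbert space, which we identify with $\ell^2$. If the iterates of some system do not converge weakly to $0$, we are done.

Otherwise, start from the base block and apply Lemma 3.8 repeatedly. After adjoining the $j$th cell, we have an index $n_j$ with $\|t_{n_j}\|>j$. By (P1), there is $\delta_j\in(0,1]$ such that this inequality survives the addition of any block as in (P1) whose starting points have norm at most $\delta_j$. Put $\delta_0=1$, and choose the starting points of the $i$th cell with modulus at most $2^{-i}\min_{j<i}\delta_j$.

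Take the sum of the base block and all the cells. Its starting points are square summable, its operators have the stated properties, and $\Omega=\{0\}$. For each $j$, the cells after the $j$th form a single block as in (P1), with starting points of norm at most $\delta_j$. Hence $\|t_{n_j}\|>j$ for every $j$, and an unbounded sequence cannot converge weakly.

In both cases $g_n\ne d_n$ by Lemma 3.7. ∎

## 4 Examples and an application

Fix $\psi_1>0$ and parameters satisfying (C3). We call $\{\xi_n\},\{\tau_n\}$ *admissible* if Algorithm 3.1 converges weakly to a solution in every real Hilbert space, for every problem satisfying (C1) and (C2), and for all starting points.

**Corollary 4.1** *Let $a,b\ge0$ and $c_1,c_2>0$. The increments*

$$\xi_n=1+\frac{c_1}{(n+1)^b},\qquad\tau_n=\frac{c_2}{(n+1)^a}$$

*are admissible if and only if $b>1$ and $a\ge1$.*

**Proof** If $b>1$ and $a\ge1$, then $\Psi_n=O(\log n)$ by (3.2). So $\kappa=0$, Condition (C4) holds, and Theorem 3.5 applies. If $b\le1$ or $a<1$, then (3.2) gives $\log\Psi_n\ge c\log n$ for some $c>0$ and all large $n$. So $\kappa=\infty$, and Theorem 3.9 applies. ∎

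Thus a harmonic increment is safe when it is additive, but not when it is multiplicative.

**Example 4.2** Let $\tau_n=0$ and

$$\xi_n=1+\frac{c}{(n+1)(\log(n+1))^b},\qquad c>0,\quad0<b<1.$$

Then $\log\Psi_n\sim c(\log n)^{1-b}/(1-b)$. These increments are admissible for $b>1/2$ and are not admissible for $b<1/2$. For $b=1/2$ we have $\kappa=4c^2$. They are then admissible if $4c^2<\beta\log(1/\eta)$, and not admissible if $4c^2>\log(1/\eta)$.

**Example 4.3 (Signal recovery)** The problem in Example 1.1 satisfies (C2), and it satisfies (C1) by compactness. The signal recovery experiments in [2] run Algorithm 3.1 with

$$\psi_1=1,\quad\eta=0.5,\quad\gamma=0.2,\quad\sigma=0.9,\quad\xi_n=1+\frac1{(n+1)^2},\quad\tau_n=\frac1{n+1}.$$

These increments violate (1.4). However,

$$\sigma(1+\eta^2)(1-\gamma+2\gamma^2)=0.99<1.28=2(1-\gamma)^2,$$

so (C3) holds. By Corollary 4.1, with exactly these parameters the iterates converge to a minimizer, for every matrix $\mathbf C$, every observation $\mathbf y$ and all starting points.

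## 5 Conclusions

The self-adaptive relaxed inertial FBF algorithm does not need summable step size increments. Under (C1)–(C4), it converges weakly when $\Psi_n=O(\exp(c\sqrt{\log n}))$ with $c^2<\beta\log(1/\eta)$. If $\Psi_n$ grows like $\exp(c\sqrt{\log n})$ with $c>\sqrt{\log(1/\eta)}$, convergence can fail in $\ell^2$. This identifies the critical order of $\log\Psi_n$ and classifies all power-law increments. Two questions remain open: the exact critical value of $\kappa$ between $\beta\log(1/\eta)$ and $\log(1/\eta)$, and whether larger increments are safe in finite dimensions.
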